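# Streaming Semidefinite Programs: Below the Square-Root Pass Bound in the Same Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a semidefinite program (SDP) whose $m$ constraint matrices, each of size $n\times n$, can only be read sequentially. Song, Ye and Zhang [SYZ23] solve it to accuracy $\epsilon$ in $O(\sqrt n\log(n/\epsilon))$ passes and $\widetilde O(m^2+n^2)$ space, and ask whether fewer passes suffice. The best iteration bound for interior point methods has since dropped to $\widetilde O(\sqrt{\min\{m,n\}}\log(1/\epsilon))$ [SZ26a].

We go below both bounds in the same space. Up to logarithmic factors, we need $m^{1/4}$ passes for $m\le n^{2/3}$, $m/\sqrt n$ passes for $n^{2/3}\le m\le n$, and $(n^3/m)^{1/4}$ passes for $n\le m\le n^2$. This is a polynomial improvement for $m=n^a$ with any fixed $a\in(0,2]$ other than $1$. For $m\le n$, the runtime bound of [SYZ23] is also preserved. These results are special cases of a trade-off between passes and space. The main tool is a sketch of the log-determinant barrier itself, which stays accurate far outside the range of a Newton step.

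## 1 Introduction

Semidefinite programs are used throughout combinatorial optimization and statistics, and dense instances quickly outgrow memory. We work with the standard form.

**Definition 1.1** (SDP instance). The input consists of symmetric matrices $A_1,\dots,A_m,C\in\mathbb R^{n\times n}$ and a vector $b\in\mathbb R^m$. The task is
$$\mathrm{OPT}=\max\{\langle C,X\rangle:\ \langle A_i,X\rangle=b_i\ \ \forall i\in[m],\ X\succeq0\}.$$
As in [SYZ23], the program is feasible, and every feasible $X$ satisfies $\|X\|\le R$ for a known $R$.

A streaming algorithm sees the matrices one at a time and may scan them repeatedly. It should use few passes and much less than $mn^2$ words. We consider high-accuracy algorithms, whose cost grows logarithmically in $1/\epsilon$.

For linear programs this model is studied in [AKZ19, LSZ+23]. For SDPs, [SYZ23] implement each iteration of an interior point method (IPM) in $O(1)$ passes by sketching the Hessian. Cutting plane methods [Vai96] give about $m$ passes, and methods for LP-type problems give about $n^2$ passes [CGW25].

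A better barrier reduces the number of IPM iterations when $m\le n$. The hybrid barrier needs about $(mn)^{1/4}$ iterations [HJS+22], and the matrix Lee–Sidford barrier of Song and Zhang [SZ26a] needs about $\sqrt m$. These are results about runtime. Even with an ideal streaming implementation, one pass per iteration would leave $\sqrt{\min\{m,n\}}$ passes. The solver of [SZ26b] reads the whole input less often, but uses random access to the stored input in between. This raises the following question.

> *Can an SDP be solved to high accuracy in $\widetilde O(m^2+n^2)$ space with polynomially fewer than $\sqrt{\min\{m,n\}}$ passes?*

We show that it can whenever $m$ and $n$ are polynomially separated.

### 1.1 Our Results

**Theorem 1.2** (Main result, informal version of Theorem 3.1). *For every $M\ge m^2+n^2$, a randomized polynomial-time algorithm solves an SDP instance to accuracy $\epsilon$, with probability $1-1/\mathrm{poly}(n)$, in $\widetilde O(M)$ space and $\widetilde O(p\log(1/\epsilon))$ passes, where*
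$$p=1+\min\Big\{\Big(\frac{mn^2}{M}\Big)^{1/4}+\Big(\frac{m^2n}{M}\Big)^{1/2},\ \Big(\frac{mn^3}{M}\Big)^{1/4}\Big\}.$$
*For $m\le n$ and $M=m^2+n^2$, the runtime is $\widetilde O(\sqrt n(m^{\omega-1}n^2+n^\omega)\log(1/\epsilon))$.*

Here $\omega<2.5$ is the matrix multiplication exponent. The notation $\widetilde O$ hides factors polylogarithmic in $m$, $n$, $\log(1/\epsilon)$ and the inverse failure probability. The accuracy guarantee is exactly that of [SYZ23, Theorem 3.1].

For $M=m^2+n^2$, the bounds compare as follows, with logarithms omitted.

| Range | Passes in [SYZ23] | Best IPM iteration bound | Our passes |
|---|---|---|---|
| $m\le n^{2/3}$ | $\sqrt n$ | $\sqrt m$ [SZ26a] | $m^{1/4}$ |
| $n^{2/3}\le m\le n$ | $\sqrt n$ | $\sqrt m$ [SZ26a] | $m/\sqrt n$ |
| $n\le m\le n^2$ | $\sqrt n$ | $\sqrt n$ | $(n^3/m)^{1/4}$ |

For example, at $m=n^{2/3}$ the three bounds are $n^{1/2}$, $n^{1/3}$ and $n^{1/6}$.

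At $m=n$ we obtain no gain in space $\widetilde O(n^2)$. There, space $\widetilde O(n^{2+c})$ gives about $n^{(1-c)/2}$ passes for every $c\in[0,1]$.

### 1.2 Technique Overview

A short-step IPM multiplies the path parameter by $1+\Theta(1/\sqrt n)$, which leaves the barrier objective within $O(1)$ of its minimum. We multiply it by $1+\Theta(\sqrt{k/n})$ for a parameter $k$. This leaves a gap of $O(k)$. If we can recenter in $\widetilde O(1)$ passes, the total is about $\sqrt{n/k}$ passes.

The Hessian does not describe such a move, because eigenvalues of the slack matrix can change by large factors. However, only $O(k)$ of them can do so, a fact also used in [SZ26b]. The corresponding directions are unknown when the pass is made. We give two sketches that cover all possibilities at once.

**Sketching the barrier.** In coordinates where the current slack is $I$, a step $B$ changes the barrier objective by
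$$F(B)=\tau(B)-\log\det(I+B),$$
where $\tau$ is linear. For a Gaussian matrix $G$ with $K=\widetilde\Theta(k)$ rows, we show that on the relevant region
$$F(B)\approx-\log\det\Big(I+GBG^\top-\frac{\tau(B)}K I\Big).$$
The error is a small multiple of $k$, and the failure probability is $e^{-\Omega(K)}$. Thus $\widetilde O(1+m/K)$ independent copies rule out all bad steps simultaneously. They occupy $\widetilde O(mk(m+k))$ words, and we minimize the sketched barrier in memory.

Bilinear Gaussian sketches with a trace correction were used for semidefiniteness testing and eigenvalue estimation in [NSW22, SW23]. Random projections of SDPs with additive error appear in [BS19]. Our shift uses the objective $\tau(B)$ in place of $\operatorname{tr}B$. This keeps the determinant accurate even when $B$ has very large eigenvalues.

**Sketching the projector.** For $m\gg n$, the term $m^2k$ is too large. We then use that the next central point is the image, under the projector $P$ onto the space of steps, of a positive semidefinite matrix of trace $O(k)$, plus a computable offset. A related parametrization underlies the long-step method for linear programs in [JKZ26].

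We reduce recentering to a convex feasibility problem that tolerates constant error. To solve it, we only need $P$ up to error $O(1/k)$ as a map from the trace norm to the spectral norm. We build such an approximation in $\widetilde O(m^2+mnk^2+n^2)$ space. The construction uses a Neumann series with independently sampled factors, a device known from [ABH17].

### 1.3 Open Problems

**The Balanced Regime.** Do $n^{1/2-\Omega(1)}$ passes and $\widetilde O(n^2)$ space suffice when $m=n$?

**Lower Bounds.** We do not prove that the trade-off is optimal. In particular, we do not know whether $m^{1/4}$ passes are necessary for small $m$.

**Smaller Space.** The question in [SYZ23] about $\widetilde O(m+n^2)$ space is not addressed here.

## 2 Preliminary

The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. We regard the space $\mathbb S^N$ of symmetric $N\times N$ matrices as a Euclidean space. Let $\mu(B)=\max\{0,-\lambda_{\min}(B)\}$. The function $\ell(x)=x-1-\log x$ satisfies
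$$\ell(x)\ge\tfrac14\min\{(x-1)^2,|x-1|\}\quad(x>0),\qquad \ell(x)\le(x-1)^2\quad(x\ge\tfrac12).\tag{1}$$

We count words and exact arithmetic operations, as [SYZ23] do. A Gaussian sample has unit cost, and an $n\times n$ eigendecomposition costs $\widetilde O(n^\omega)$. We assume $n\ge3$ and $0<\epsilon\le0.01$, and store $b$ and $C$ during the first pass.

### 2.1 Correctness Guarantee via the Central Path

We use the embedding of [JKL+20], up to scaling. Put $N=n+2$ and
$$\bar A_i=\operatorname{diag}(A_i,\,0,\,b_i/R-\operatorname{tr}A_i),\qquad \bar A_{m+1}=I_N,\qquad \bar C=\operatorname{diag}(C/\|C\|,\,0,\,-1/\epsilon),$$
where $C/\|C\|$ means $0$ if $C=0$. Let $\bar L$ be the span of the $\bar A_i$. The embedded primal maximizes $\langle\bar C,X\rangle$ over positive semidefinite $X\in I+\bar L^\perp$. Its strictly feasible dual slacks form the set $\mathcal S=\{S\succ0:S+\bar C\in\bar L\}$.

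For $\eta>0$, the function $f_\eta(S)=\eta\operatorname{tr}S-\log\det S$ has a unique minimizer $S_\eta$ on $\mathcal S$. It satisfies
$$\eta I-S_\eta^{-1}\in\bar L^\perp.\tag{2}$$

**Definition 2.1** (Distances to the path). For $S\in\mathcal S$, let $x_1,\dots,x_N$ be the eigenvalues of $S_\eta^{-1}S$. Define
$$\operatorname{gap}_\eta(S)=\sum_j\ell(x_j),\qquad \Delta_\eta(S)=\sum_j\big(\ell(x_j)+\ell(1/x_j)\big)=\sum_j(x_j+1/x_j-2).$$
We call $S$ an *$\eta$-anchor* if $\operatorname{gap}_\eta(S)\le0.01$.

By (2), $\operatorname{gap}_\eta(S)=f_\eta(S)-f_\eta(S_\eta)$. By (1), an anchor has $\sum_j(x_j-1)^2\le1/25$. Writing $\Delta=\Delta_\eta(S)$ and using $(x-1)^2=x(x+1/x-2)$, we also have
$$x_j^{\pm1}\le\Delta+2,\qquad\sum_j(x_j^{\pm1}-1)^2\le(\Delta+1)^2.\tag{3}$$

**Local coordinates.** Given $S$ and $\eta$, let $B_i=S^{-1/2}\bar A_iS^{-1/2}$ for $i\in[m+1]$. Let $L$ be their span and $P$ the orthogonal projector onto $L$. Define
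$$B_*=S^{-1/2}S_\eta S^{-1/2}-I\in L,\qquad Z_*=(I+B_*)^{-1},\qquad B_0=P(I-\eta S).$$
The eigenvalues of $Z_*$ are the $x_j$. By (2), $\eta S-Z_*\in L^\perp$. Hence
$$B_0=P(I-Z_*),\qquad\langle B_0,B_*\rangle=\langle I-Z_*,B_*\rangle=\Delta_\eta(S).\tag{4}$$
*Taking the step* $B\in L$, where $B\succ-I$, means replacing $S$ by $S^{1/2}(I+B)S^{1/2}\in\mathcal S$.

**Lemma 2.2** (Start and finish).

*(a) For $\eta=1/(10\|\bar C\|_F)$, the matrix $I/\eta-\bar C$ is an $\eta$-anchor.*

*(b) Let $S$ be an $\eta$-anchor with $\eta\ge4N/\epsilon$, and let $\widehat B_0\in\mathbb S^N$ satisfy $\|\widehat B_0-B_0\|_F\le\epsilon/(4N)$. Let $\widehat X$ be $R$ times the leading $n\times n$ block of $\eta^{-1}S^{-1/2}(I-\widehat B_0)S^{-1/2}$. Then $\widehat X\succeq0$ and*
$$\langle C,\widehat X\rangle\ge\mathrm{OPT}-\epsilon\|C\|R,\qquad\sum_{i=1}^m|\langle A_i,\widehat X\rangle-b_i|\le4n\epsilon\Big(R\sum_{i=1}^m\|A_i\|_1+\|b\|_1\Big).\tag{5}$$

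*Proof.* (a) Compare with the minimum of $f_\eta$ over all positive definite matrices. The gap is at most $\sum_j\ell(\lambda_j(I-\eta\bar C))\le\eta^2\|\bar C\|_F^2=0.01$.

(b) By (4), $\|B_0\|_F\le1/5$, so $\widehat X\succeq0$. The matrix $\bar X=\eta^{-1}S^{-1/2}(I-B_0)S^{-1/2}\succ0$ is feasible for the embedded primal, because $I-B_0-\eta S\in L^\perp$. In particular $\operatorname{tr}\bar X=N$. Every feasible $X'$ satisfies
$$\langle\bar C,X'-\bar X\rangle=\langle S,\bar X-X'\rangle\le\langle S,\bar X\rangle\le2N/\eta\le\epsilon/2.$$
Take $X'=\operatorname{diag}(X^*/R,\,N-\operatorname{tr}X^*/R,\,0)$ for an optimal $X^*$. Let $X_1$ be the leading block of $\bar X$ and $z$ its last diagonal entry. We obtain
$$\langle C,RX_1\rangle\ge\mathrm{OPT}-\epsilon\|C\|R/2,\qquad z\le\epsilon(N+n+\epsilon/2)\le3n\epsilon.$$
Feasibility gives $\langle A_i,RX_1\rangle-b_i=-z(b_i-R\operatorname{tr}A_i)$. Finally, replacing $B_0$ by $\widehat B_0$ changes $\bar X$ in trace norm by at most $\frac{\epsilon}{4N}\operatorname{tr}(\eta^{-1}S^{-1})\le\epsilon/2$. This proves (5). ∎

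### 2.2 Sketching and Optimization Tools

The first tool is the Hanson–Wright inequality, combined with a union bound over a $1/4$-net of the sphere.

**Lemma 2.3** ([RV13]). *Let $\Gamma\in\mathbb R^{a\times d}$ have independent standard Gaussian entries, let $A\in\mathbb S^d$, and let $t\ge a$. With probability at least $1-2e^{-t}$,*
$$\|\Gamma A\Gamma^\top-(\operatorname{tr}A)I\|=O(\sqrt t\,\|A\|_F+t\|A\|).$$

The second is the Johnson–Lindenstrauss lemma with limited independence, again combined with a net.

**Lemma 2.4** ([CW09]). *There is a constant $c$ with the following property. Let $t\ge2$, $0<\xi<1/2$ and $s\ge ct/\xi^2$. Let $\Phi\in\{\pm s^{-1/2}\}^{s\times d}$ have uniform, $\lceil ct\rceil$-wise independent entries. Fix a subspace of dimension at most $t$. With probability at least $1-e^{-t}$, all $x,y$ in it satisfy*
$$|x^\top(\Phi^\top\Phi-I)y|\le\xi\|x\|_2\|y\|_2.$$
*Such a $\Phi$ can be generated from a seed of $O(t)$ words.*

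**Lemma 2.5** ([SYZ23, Lemma 3.5]). *Let $H_{ij}=\langle B_i,B_j\rangle$. In one pass and $\widetilde O(m^2+n^2)$ space, one can compute $\widetilde H$ such that $0.9H\preceq\widetilde H\preceq1.1H$ with probability at least $1-\delta$. The time is polynomial, and is $\widetilde O(m^{\omega-1}n^2+n^\omega)$ for $m\le n$.*

**Lemma 2.6** ([Vai96]). *Let a convex body in $\mathbb R^d$ lie between the centered balls of radii $1/\rho$ and $\rho$. Let $g$ be convex on it, with $|g|\le\rho$. A point of the body that minimizes $g$ up to error $1/\rho$ can be found with $O(d\log(d\rho))$ calls to separation and first-order oracles. The method uses $O(d^2)$ words and $\widetilde O(d^\omega)$ further operations per call.*

We also use three textbook facts. Let $h$ be a function of independent $\mathcal N(0,1/K)$ variables.

- The Poincaré inequality gives $\operatorname{Var}h\le\mathbb E\|\nabla h\|_2^2/K$ [BLM13].
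- If $h$ is $1$-Lipschitz, then $\Pr[|h-\mathbb Eh|>t]\le2e^{-Kt^2/2}$ [BLM13].
- If $D$ and $J$ are symmetric and $\|J-I\|\le\xi<1$, the ordered eigenvalues of $J^{1/2}DJ^{1/2}$ are those of $D$ multiplied by factors in $[1-\xi,1+\xi]$. This is Ostrowski's theorem [HJ13].

## 3 Our Algorithm and Analysis

The two variants of the algorithm differ in how they recenter. BarrierStep is given in Lemma 3.5 and ProjectorStep in Lemma 3.8.

**Algorithm 1.** A long-step streaming algorithm with parameter $k\in[1,n]$.

```
η ← 1/(10‖C̄‖_F);  S ← I/η − C̄;  σ ← (1/2)·sqrt(k/N)
while η < 4N/ε do                       ▷ one phase; S is an η-anchor
    S₀ ← S;  η₀ ← η
    while η < 3η₀/2 do
        η ← min{(1+σ)η, 3η₀/2};  κ ← 3k
        Variant I:   while κ > k do
                         S ← BarrierStep(S, S₀, η, κ);  κ ← 3κ/4
        Variant II:  while κ > 0.01 do
                         S ← ProjectorStep(S, η, κ);  κ ← (1 − 1/320)κ
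    Variant I:  while κ > 0.01 do
                    S ← BarrierStep(S, S₀, η, κ);  κ ← 3κ/4
approximate B₀ by Lemma 3.3 and return the matrix of Lemma 2.2(b)
```

### 3.1 Main Result

**Theorem 3.1** (Main result, formal version of Theorem 1.2). *For every $k\in[1,n]$, Algorithm 1 runs in time $\mathrm{poly}(m,n,\log(1/\epsilon))$. With probability $1-1/\mathrm{poly}(n)$ it returns $\widehat X\succeq0$ satisfying (5). Its passes and space are as follows.*

| Variant | Passes | Space |
|---|---|---|
| I | $O\big((\sqrt{n/k}+\log n)\log(n/\epsilon)\big)$ | $\widetilde O(n^2+mk^2+m^2k)$ |
| II | $O\big(\sqrt{n/k}\,\log^2n\,\log(n/\epsilon)\big)$ | $\widetilde O(n^2+m^2+mnk^2)$ |

*If $m\le n$ and $mk(m+k)=O(n^2)$, Variant I runs in time $\widetilde O(\sqrt n(m^{\omega-1}n^2+n^\omega)\log(1/\epsilon))$.*

Theorem 1.2 follows by taking $k=\min\{n,\sqrt{M/m},M/m^2\}$ in Variant I, or $k=\min\{n,\sqrt{M/(mn)}\}$ in Variant II.

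*Proof.* **Proof of Space.** Between calls we keep only $S$, $S_0$, $C$, $b$ and a few scalars. Every call has $0.01<\kappa\le3k$. The bounds follow from Lemmas 3.3, 3.5 and 3.8.

**Proof of Passes.** There are $O(\log(n/\epsilon))$ phases, each with $O(\sqrt{n/k})$ increases of $\eta$. Variant I makes $O(1)$ calls per increase and $O(\log n)$ more per phase, each taking two passes. Variant II makes $O(\log n)$ calls per increase, each taking $O(\log n)$ passes. The last line takes $O(\log(n/\epsilon))$ passes.

**Proof of Runtime.** Every call takes polynomial time. Under the additional assumptions, Lemma 3.5 bounds the time of Variant I's calls by
$$\widetilde O\Big(\sqrt{n/k}\,\big(mn^2(m+k)^{\omega-2}+n^\omega\big)\log(1/\epsilon)\Big).$$
The claim follows from $m+k\le2mk$ and $k^{\omega-5/2}\le1$. The last line also fits the claimed bound, by Lemmas 2.5 and 3.3.

**Proof of Correctness.** The first phase starts at an anchor by Lemma 2.2(a). Suppose a phase starts at an anchor $S_0$. Lemma 3.2(b) gives $\Delta_\eta(S_0)\le2N$ throughout that phase.

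In Variant I, the gap is at most $k$ before each increase. It is at most $3k$ afterwards, by Lemma 3.2(a). Lemma 3.5 then maintains $\operatorname{gap}_\eta(S)\le\kappa$.

In Variant II, $S$ is an anchor before each increase. Afterwards $\Delta_\eta(S)\le3k$, by Lemma 3.2(b). Lemma 3.8 then maintains $\Delta_\eta(S)\le\kappa$.

In both variants the phase ends at an anchor, so Lemma 2.2(b) applies at termination. Each call uses fresh randomness. Taking $\delta=(n\log(1/\epsilon))^{-c}$ for a large constant $c$ allows a union bound over all calls. A run that exceeds its resource bounds is aborted. ∎

### 3.2 Moving along the Path

**Lemma 3.2.** *Let $\eta'=(1+\sigma)\eta$ and $S\in\mathcal S$.*

*(a) If $|\sigma|\le1/2$, then $\operatorname{gap}_{\eta'}(S)\le2\operatorname{gap}_\eta(S)+2N\sigma^2$.*

*(b) If $0\le\sigma\le1/2$ and $S$ is an $\eta$-anchor, then $\Delta_{\eta'}(S)\le1+6N\sigma^2$.*

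*Proof.* (a) Let $x_j$ be the eigenvalues of $S_\eta^{-1}S$. By (2), on $\mathcal S$ the function $f_{\eta'}$ differs by a constant from the nonnegative function $\sum_j\ell((1+\sigma)x_j)$. This sum therefore bounds $\operatorname{gap}_{\eta'}(S)$. Now use
$$\ell((1+\sigma)x)+\ell((1-\sigma)x)=2\ell(x)-\log(1-\sigma^2)\le2\ell(x)+2\sigma^2.$$

(b) Applying (a) in both directions gives
$$\Delta:=\Delta_{\eta'}(S_\eta)=\operatorname{gap}_{\eta'}(S_\eta)+\operatorname{gap}_\eta(S_{\eta'})\le4N\sigma^2.$$
Apply a congruence taking $S_\eta$ to $I$, and write $S=I+E$ and $S^{-1}=I+E'$. Then $\|E\|_F\le1/5$, $\|E'\|_F\le1/4$ and $\operatorname{tr}(E+E')=-\langle E,E'\rangle\le1/20$. By (3),
$$\Delta_{\eta'}(S)=\Delta+\langle S_{\eta'}^{-1}-I,E\rangle+\langle S_{\eta'}-I,E'\rangle+\operatorname{tr}(E+E')\le\Delta+\tfrac9{20}(\Delta+1)+\tfrac1{20}.$$
This is at most $1+6N\sigma^2$. ∎

The Hessian sketch of [SYZ23] lets us project any one matrix accurately.

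**Lemma 3.3.** *Suppose $\widetilde H$ from Lemma 2.5 is in memory. Given $T\in\mathbb S^N$ and an integer $t\ge1$, we can compute $B\in L$ with $\|B-PT\|_F\le2\cdot8^{-t}\|PT\|_F$. This takes $O(t)$ passes and $O(m^2+n^2)$ space. For $m\le n$, the time per pass is $\widetilde O(mn^2+n^\omega)$.*

*Proof.* Let $\mathsf Bh=\sum_{i=1}^{m+1}h_iB_i$. Choose $V$ with $\operatorname{rank}\widetilde H$ columns and $V^\top\widetilde HV=I$, and put $\mathsf U=\mathsf BV$. Then $\mathsf U$ has range $L$, and $D=I-\mathsf U^\top\mathsf U$ has norm at most $1/8$. Therefore
$$P=\mathsf U(\mathsf U^\top\mathsf U)^{-1}\mathsf U^\top=\sum_{j\ge0}\mathsf UD^j\mathsf U^\top.\tag{6}$$
Apply the first $t$ terms to $T$. The error bound follows from $\mathsf U^\top T=\mathsf U^\top PT$. Each product with $\mathsf U$ or $\mathsf U^\top$ takes one pass and one congruence by $S^{-1/2}$. ∎

### 3.3 Barrier Approximation

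Let $\varphi(x)=\log\big(1+\frac{x^2}{4(1+x)}\big)$. We first analyze one sketch of one matrix.

**Lemma 3.4.** *There are constants $c_0,c_1>0$ with the following property. Suppose that*

- *$\kappa\ge0.01$ and $K\ge c_1\kappa$;*
- *$B\in\mathbb S^N$ satisfies $B\succeq-\frac34I$ and $\sum_j\varphi(\lambda_j(B))\le4\kappa$;*
- *$\tau\in\mathbb R$, and $F=\tau-\log\det(I+B)$ satisfies $|F|\le2\kappa$;*
- *$G\in\mathbb R^{K\times N}$ has independent $\mathcal N(0,1/K)$ entries.*

*Then, with probability at least $1-e^{-c_0K}$, the matrix $\widetilde B=GBG^\top-\frac\tau KI$ satisfies*
$$|\mu(\widetilde B)-\mu(B)|\le\tfrac1{50},\qquad\big|-\log\det(I+\widetilde B)-F\big|\le\tfrac\kappa{50}.\tag{7}$$

*Proof.* We choose a small constant $\theta$, then a sufficiently smaller constant $\xi$, and then a sufficiently large $c_1$. Constants in $O(\cdot)$ are absolute, and those in $O_\theta(\cdot)$ depend only on $\theta$. We use a constant number of events that each fail with probability $O(e^{-\Omega(\xi^2K)})$.

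Write $B=U\Lambda U^\top+W$. Here the diagonal matrix $\Lambda$ holds the $q$ eigenvalues of magnitude above $\theta$, and $U$ holds their orthonormal eigenvectors. Thus $WU=0$ and $\|W\|\le\theta$.

For $x\ge-3/4$ we have $\varphi(x)=\Omega(\min\{x^2,1\})$. If also $|x|>\theta$, then $|\log(1+x)|=O_\theta(\varphi(x))$. Consequently
$$\|W\|_F^2=O(\kappa),\qquad q=O_\theta(\kappa),\qquad|\tau-\operatorname{tr}W|=O_\theta(\kappa).\tag{8}$$
The last bound uses $\tau=F+\log\det(I+\Lambda)+\log\det(I+W)$.

**First Step: the small eigenvalues.** Let $E_0=GWG^\top-\frac{\operatorname{tr}W}KI$. Lemma 2.3 with $A=W$ and $t=K$ gives $\|E_0\|=O(\theta)$. With $a=1$, $A=I_K\otimes W$ and $t=\xi^2K$, it gives $|\operatorname{tr}E_0|=O(\xi\kappa)$.

Next consider $h(G)=\|E_0\|_F$. Summing the variances of the entries gives $\mathbb Eh^2=(1+1/K)\|W\|_F^2$. Also,
$$|h(G)-h(G')|\le(\|GW\|+\|G'W\|)\,\|G-G'\|_F.$$
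The Poincaré inequality yields $\operatorname{Var}h\le4\|W\|_F^2/K$. By Chebyshev's inequality, $|h-\|W\|_F|\le\xi$ with probability at least $3/4$.

The event $\|GW\|\le1$ has probability at least $1-2e^{-K}$, by Lemma 2.3 applied to $W^2$. On this event $h$ is $2$-Lipschitz. Apply Gaussian concentration to a $2$-Lipschitz extension. It shows that $h$ lies in a fixed interval of length $2\xi$, except with probability $4e^{-\xi^2K/8}$. That interval must meet $[\|W\|_F-\xi,\|W\|_F+\xi]$. Hence $|h-\|W\|_F|\le3\xi$ outside the exceptional event.

Now set $E=GWG^\top-\frac\tau KI=E_0+\frac{\operatorname{tr}W-\tau}KI$. By (8) and the choice of $c_1$,
$$\|E\|=O(\theta),\qquad\operatorname{tr}E=\operatorname{tr}W-\tau\pm O(\xi\kappa),\qquad\|E\|_F=\|W\|_F\pm O(\xi\sqrt\kappa).$$
For symmetric $A$ with $\|A\|\le1/2$, we have $\log\det(I+A)=\operatorname{tr}A-\frac12\|A\|_F^2\pm\|A\|\|A\|_F^2$. Applying this to $E$ and $W$ gives
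$$\log\det(I+E)=\log\det(I+W)-\tau\pm O(\theta\kappa).\tag{9}$$

**Second Step: the large eigenvalues.** The Gaussian matrix $V=GU$ is independent of $E$, because $WU=0$. Condition on $E$. Apply Lemma 2.3 to $\sqrt KV^\top$ with $t=\xi^2K\ge q$, once for $A=I$ and once for $A=(I+E)^{-1}$. Since
$$\big|\tfrac1K\operatorname{tr}(I+E)^{-1}-1\big|\le2\|E\|_F/\sqrt K\le\xi,$$
both $V^\top V$ and $J=V^\top(I+E)^{-1}V$ are within $O(\xi)$ of $I$ in spectral norm.

We have $\widetilde B=V\Lambda V^\top+E$. By Ostrowski's theorem, the nonzero eigenvalues of $V\Lambda V^\top$ are those of $\Lambda$ times factors $1\pm O(\xi)$. Hence $|\mu(\widetilde B)-\mu(B)|=O(\theta)$. Moreover,
$$\det(I+\widetilde B)=\det(I+E)\,\det(I+J^{1/2}\Lambda J^{1/2}).$$
For $\lambda\ge-3/4$ we have $|\lambda/(1+\lambda)|\le3$. So multiplying $\lambda$ by $1\pm O(\xi)$ changes $\log(1+\lambda)$ by $O(\xi)$. The logarithm of the last determinant is therefore $\log\det(I+\Lambda)\pm O(q\xi)$.

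Together with (9), the total error is $O(\theta\kappa)+O_\theta(\xi\kappa)\le\kappa/50$. ∎

**Lemma 3.5** (BarrierStep). *Suppose that*

- *$0.01\le\kappa\le3N$, and $S,S_0\in\mathcal S$ are in memory;*
- *$\operatorname{gap}_\eta(S)\le\kappa$ and $\Delta_\eta(S_0)\le2N$.*

*Then two passes and $\widetilde O(n^2+m\kappa(m+\kappa))$ space suffice to find, with probability at least $1-\delta$, a matrix $S'\in\mathcal S$ with $\operatorname{gap}_\eta(S')\le3\kappa/4$. The time is polynomial. For $m\le n$ it is*
$$\widetilde O\big(mn^2(m+\kappa)^{\omega-2}+n^\omega+m^2\kappa(m+\kappa)\big).$$

*Proof.* **First Step: a bounded region.** Replace $S$ by $(1-\zeta)S+\zeta S_0$, where $\zeta=\kappa/(10N)$. By convexity the gap is now at most $1.2\kappa$. By (3), $S_\eta\preceq(2N+2)S_0\preceq O(N^2)S$. We use local coordinates at this new $S$.

The step $B\in L$ changes $f_\eta$ by
$$F(B)=\tau(B)-\log\det(I+B),\qquad\tau(B)=\langle\eta S,B\rangle=\langle Z_*,B\rangle.$$
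The minimum of $F$ is $F(B_*)\ge-1.2\kappa$. Define the convex set
$$\mathcal K=\{B\in L:\ \mu(B)\le\tfrac34,\ F(B)\le\kappa\}.$$
Every $B\in\mathcal K$ meets the hypotheses of Lemma 3.4, since
$$\sum_j\varphi(\lambda_j(B))=F(B)-2F(B/2)\le3.4\kappa.$$
A step in $\mathcal K$ leads to a slack $S'$ with gap at most $2.2\kappa$. By (1), $S'\preceq O(N)S_\eta\preceq O(N^3)S$. Thus $\mathcal K$ has Frobenius radius $N^{O(1)}$. Also $\|Z_*\|=O(N)$ by (1).

**Second Step: the sketched problem.** Let $\iota=\lceil\log(mN/\delta)\rceil$. Take $K=\Theta(\kappa+\iota)$ and $r=\lceil\Theta(m\iota/K)\rceil$, with sufficiently large constants. Draw independent $G_1,\dots,G_r$ as in Lemma 3.4. Define
$$\mathcal G_j(B)=G_jBG_j^\top-\frac{\tau(B)}KI,\qquad\widehat F(B)=\max_{j\in[r]}\big(-\log\det(I+\mathcal G_j(B))\big),$$
with $\widehat F(B)=\infty$ unless all the matrices $I+\mathcal G_j(B)$ are positive definite. Let
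$$\widehat{\mathcal K}=\{B\in L:\ \max_j\mu(\mathcal G_j(B))\le0.6,\ \widehat F(B)\le\kappa/2\}.$$

In the first pass, store for all $i$ and $j$ the matrix
$$\mathcal G_j(B_i)=(G_jS^{-1/2})\bar A_i(G_jS^{-1/2})^\top-\frac{\eta\operatorname{tr}\bar A_i}KI.$$
In memory, find coefficients $h_i$ such that $B=\sum_ih_iB_i$ minimizes $\widehat F$ on $\widehat{\mathcal K}$ up to error $\kappa/50$. In the second pass, form $S'=S+\sum_ih_i\bar A_i$.

**Third Step: a uniform guarantee.** By Lemma 2.3, $\|G_j\|^2=O(N)$ for all $j$, except with probability $\delta/3$. Then the maps $\mathcal G_j$ are $N^{O(1)}$-Lipschitz, as is $F$ on $\mathcal K$. The function $\log\det(I+\cdot)$ is $O(\sqrt K)$-Lipschitz on the $K\times K$ matrices that are $\succeq-0.8I$.

Fix a net of $\mathcal K$ with sufficiently small mesh $(NK)^{-O(1)}$. It can be chosen with $e^{O(m\iota)}$ points. For a given net point, all $r$ sketches violate (7) with probability at most $e^{-c_0rK}$. So, except with probability $\delta/3$, every net point has a sketch satisfying (7). By the Lipschitz bounds, every $B\in\mathcal K$ then satisfies
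$$\max_j\mu(\mathcal G_j(B))\ge\mu(B)-\tfrac1{25},\qquad\widehat F(B)\ge F(B)-\tfrac\kappa{25}.\tag{10}$$

This implies $\widehat{\mathcal K}\subseteq\mathcal K$. Indeed, both sets are convex and contain $0$. If the inclusion failed, some point of $\widehat{\mathcal K}\cap\mathcal K$ would have $\mu(B)=3/4$ or $F(B)=\kappa$. Either case contradicts (10).

The fixed matrix $B_*/2$ lies in $\mathcal K$, with $\mu(B_*/2)\le1/2$ and $F(B_*/2)\le F(B_*)/2\le0$. All $r$ sketches satisfy (7) for it, except with probability $re^{-c_0K}\le\delta/3$. Then $B_*/2\in\widehat{\mathcal K}$, and the computed step obeys
$$F(B)\le\widehat F(B)+0.04\kappa\le\widehat F(B_*/2)+0.06\kappa\le\tfrac12F(B_*)+0.08\kappa.$$
Its gap is $F(B)-F(B_*)\le0.6\kappa+0.08\kappa\le3\kappa/4$.

**Fourth Step: resources.** We have $rK=\widetilde O(m+\kappa)$. The sketches use $O(mrK^2)$ words, and the matrices $G_j$ use $rKN$ words. Both fit the claimed space.

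Using a Gram matrix, choose orthonormal coordinates on the image of $B\mapsto(\mathcal G_j(B))_{j\in[r]}$. The optimization depends only on this image, so any preimage of its solution can be used. The image of $\widehat{\mathcal K}$ contains a centered ball of radius $\Omega(1/\sqrt K)$. It has radius $(rN)^{O(1)}$ because $\widehat{\mathcal K}\subseteq\mathcal K$.

Lemma 2.6 therefore needs $\widetilde O(m)$ oracle calls, each costing $\widetilde O(mrK^2+rK^\omega+m^\omega)$. The Gram matrix costs $O(m^2rK^2)$. For $m\le n$, stacking the matrices $G_jS^{-1/2}$ lets us sketch each $\bar A_i$ in time $\widetilde O(n^2(m+\kappa)^{\omega-2})$. Adding these costs and that of computing $S^{-1/2}$ gives the stated time. ∎

### 3.4 Projector Approximation

Lemma 3.3 spends passes on each matrix that it projects. The next lemma handles all matrices at once, in a weaker norm.

**Lemma 3.6.** *Let $N^{-O(1)}\le\xi\le0.1$. In $O(1)$ passes, polynomial time and $\widetilde O(m^2+n^2+mn/\xi^2)$ space, we can build a linear map $\widehat P:\mathbb S^N\to\mathbb S^N$ such that, with probability at least $1-\delta$,*
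$$\|\widehat PT-PT\|\le\xi\|T\|_1\qquad\text{for all }T\in\mathbb S^N.$$
*Evaluating $\widehat P$ takes polynomial time and no further passes.*

*Proof.* It suffices to obtain error $O(\xi)$ and failure probability $O(\delta)$. Take $\mathsf U$ and $D$ from Lemma 3.3. Let $J=\lceil\log_2(1/\xi)\rceil$ and $t=\Theta(N+\log(1/\delta))$.

Draw independent sign matrices $\Phi_0,\dots,\Phi_{J+1}$ as in Lemma 2.4, each with $\Theta(m+t/\xi^2)$ rows and $\Theta(m+t)$-wise independent entries. Store their seeds, and compute all the products $\Phi_l\mathsf U$ in one pass. Put $\Sigma_l=\Phi_l^\top\Phi_l$ and $D_l=I-\mathsf U^\top\Sigma_l\mathsf U$. Define
$$\widehat P=\sum_{j=0}^J\Sigma_0\,\mathsf U\,D_1\cdots D_j\,\mathsf U^\top\Sigma_{J+1}.$$
The stored data fit the space bound and suffice to evaluate this map.

Fix $x,y\in\mathbb S^N$ of unit Frobenius norm. Apply Lemma 2.4 to $L+\operatorname{span}(y)$ with error $1/10$. Except with probability $O(Je^{-t})$, we get $\|D_l\|\le1/4$ for all $l$, and $\|\mathsf U^\top\Sigma_{J+1}y\|_2\le2$.

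In the $j$-th term of $\langle x,\widehat Py\rangle$, replace $\Sigma_0,\Sigma_1,\dots,\Sigma_j,\Sigma_{J+1}$ by the identity, one at a time from left to right. Each replacement changes the term by $\pm\langle a,(\Sigma_l-I)a'\rangle$. Here $a$ and $a'$ are independent of $\Sigma_l$, and on the preceding event $\|a\|_F\|a'\|_F=O(4^{-j})$. By Lemma 2.4, the change is at most $\xi\|a\|_F\|a'\|_F$, except with probability $e^{-t}$.

After all replacements we have the $j$-th term of (6). Thus, except with probability $O(J^2e^{-t})$,
$$|\langle x,(\widehat P-P)y\rangle|\le\sum_{j=0}^J(j+2)\,O(\xi4^{-j})+O(8^{-J})=O(\xi).$$

Take a union bound over $x=uu^\top$ and $y=vv^\top$, with $u,v$ in a $1/4$-net of the unit sphere of size at most $9^N$. Every symmetric $A$ satisfies $\|A\|\le2\max_u|u^\top Au|$ over this net. Using this once in each argument extends the bound to all unit $u,v$. The spectral decomposition of $T$ completes the proof. ∎

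We now describe a step that can be found from this approximation. Let
$$\mathcal D=\{(Q,Y):Q,Y\succeq0,\ \operatorname{tr}(Q+Y)\le\kappa\},\qquad W=B_0+P(Q+Y)-Q.$$
Define three convex functions on $\mathcal D$:
$$g_1=\frac{\operatorname{tr}(Q+Y)-\langle B_0,B_0+Q+Y\rangle}\kappa,\qquad g_2=\|W\|-1,\qquad g_3=\frac{\|W\|_F^2}\kappa-1.$$

**Lemma 3.7.** *Suppose that $\kappa\ge0.01$ and $\Delta:=\Delta_\eta(S)\le\kappa$.*

*(a) Some point of $\mathcal D$ satisfies $g_1,g_2,g_3\le0$.*

*(b) Let $(Q,Y)\in\mathcal D$ satisfy $g_1,g_2,g_3\le1/4$. Let $B'\in L$ be within $10^{-3}$ of $B=B_0+P(Q+Y)$ in Frobenius norm. Then the step $B'/80$ gives $S'\in\mathcal S$ with $\Delta_\eta(S')\le(1-\frac1{320})\kappa$.*

*Proof.* (a) Let $T_*=B_*+Z_*-I=B_*^2(I+B_*)^{-1}\succeq0$. Its trace is $\Delta$, and (4) gives $B_*=B_0+PT_*$.

Let $Q$ be the restriction of $T_*$ to the positive eigenspace of $B_*$, and let $Y=T_*-Q$. Then $g_1=0$ by (4). An eigenvalue $\lambda$ of $B_*$ yields the eigenvalue $\lambda/(1+\lambda)$ of $W=B_*-Q$ if $\lambda>0$, and the eigenvalue $\lambda$ otherwise. In both cases its square is at most $\min\{1,\lambda^2/(1+\lambda)\}$. Hence $g_2,g_3\le0$.

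(b) Put $\alpha=1/80$ and $W'=B'-Q$. Then $W'\preceq B'$, $\|W'\|\le2$ and $\|W'\|_F^2\le2\kappa$. So $I+\alpha B'\succ0$, and
$$(I+\alpha B')^{-1}\preceq(I+\alpha W')^{-1}\preceq I-\alpha W'+2\alpha^2W'^2.$$
Substitute this into $\Delta_\eta(S')=\langle Z_*,I+\alpha B'\rangle+\langle I+B_*,(I+\alpha B')^{-1}\rangle-2N$. We obtain
$$\Delta_\eta(S')\le\Delta+\alpha\big(\langle Z_*,B'\rangle-\langle I+B_*,W'\rangle\big)+2\alpha^2\langle I+B_*,W'^2\rangle.\tag{11}$$

We first evaluate the linear term at $(B,W)$. By (4), $PW=B_0+PY$ and $B_*\succeq-I$,
$$\langle Z_*,B\rangle=\operatorname{tr}B-\langle B_0,B_0+Q+Y\rangle,$$
$$\langle I+B_*,W\rangle=\operatorname{tr}W+\langle B_*,B_0+Y\rangle\ge\operatorname{tr}W+\Delta-\operatorname{tr}Y.$$
Since $B-W=Q$, the difference is at most $\kappa g_1-\Delta\le\kappa/4-\Delta$. Passing to $(B',W')$ adds $\langle Z_*-I-B_*,B'-B\rangle$. By (3), this is at most $2(\kappa+1)\cdot10^{-3}\le\kappa/4$.

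For the quadratic term, $I+B_*\preceq2I+T_*$ gives
$$\langle I+B_*,W'^2\rangle\le2\|W'\|_F^2+\Delta\|W'\|^2\le8\kappa.$$
Thus (11) is at most $(1-\alpha)\Delta+\alpha\kappa/2+16\alpha^2\kappa\le(1-\frac1{320})\kappa$. ∎

**Lemma 3.8** (ProjectorStep). *Suppose that*

- *$0.01\le\kappa\le3N$, and $S\in\mathcal S$ is in memory;*
- *$\Delta_\eta(S)\le\kappa$.*

*Then $O(\log N)$ passes, $\widetilde O(m^2+n^2+mn\kappa^2)$ space and polynomial time suffice to find, with probability at least $1-\delta$, a matrix $S'\in\mathcal S$ with $\Delta_\eta(S')\le(1-\frac1{320})\kappa$.*

*Proof.* Let $\xi$ be a sufficiently small constant. Build $\widehat P$ with error $\xi/\kappa$ by Lemma 3.6. By (3) and (4), $\|B_0\|_F=O(\kappa)$. So Lemma 3.3 gives $\widehat B_0$ with $\|\widehat B_0-B_0\|_F\le\xi$ in $O(\log N)$ passes.

**First Step: approximate values and gradients.** Consider the family consisting of $g_1$, $g_3$, and the affine functions $\pm u^\top Wu-1$ for unit $u$. The maximum of these affine functions is $g_2$. By orthogonality,
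$$\|W\|_F^2=\|B_0\|_F^2+2\langle B_0,Y\rangle+\langle Y,PY\rangle+\langle Q,Q-PQ\rangle.\tag{12}$$
The gradients with respect to $(Q,Y)$ are therefore, respectively,
$$\tfrac1\kappa(I-B_0,\ I-B_0),\qquad\tfrac2\kappa(Q-PQ,\ B_0+PY),\qquad\pm\big(P(uu^\top)-uu^\top,\ P(uu^\top)\big).$$
Substitute $\widehat P$ and $\widehat B_0$ in these formulas, using (12) for the value of $g_3$. Uniformly on $\mathcal D$, the values have error $O(\xi)$, and the gradients have spectral-norm error $O(\xi/\kappa)$. The estimated gradients have Frobenius norm at most some $\rho=O(\sqrt N)$. One eigendecomposition finds the affine function with the largest estimated value.

**Second Step: a search in memory.** Start from $x=(0,0)$. While some function in the family has estimated value above $1/5$, take its estimated gradient $\widehat v$. Replace $x$ by the Euclidean projection of $x-\widehat v/(8\rho^2)$ onto $\mathcal D$. This projection is computed from eigendecompositions.

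Let $x_*$ be the point from Lemma 3.7(a). The chosen function has true value at least $1/6$ at $x$ and at most $0$ at $x_*$. By convexity, its true gradient $v$ satisfies $\langle v,x-x_*\rangle\ge1/6$. The two components of $x-x_*$ have total trace norm at most $2\kappa$, so
$$\langle\widehat v,x-x_*\rangle\ge1/6-O(\xi)\ge1/8.$$
Each update therefore decreases $\|x-x_*\|_F^2$ by at least $1/(64\rho^2)$. The search stops after $O(N\kappa^2)$ updates, at a point $(Q,Y)$ with $g_1,g_2,g_3\le1/4$.

Finally, use Lemma 3.3 to compute $B'\in L$ within $10^{-3}$ of $P(I-\eta S+Q+Y)$. This projection has Frobenius norm $O(\kappa)$, so $O(\log N)$ passes suffice. Take the step $B'/80$ and apply Lemma 3.7(b). ∎
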